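# Online Conversion with Switching Costs over a Finite Horizon: Exponential Ramping and Sharp Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

In online conversion with switching costs, a player buys one unit over $T$ steps at marginal prices in $[L,U]$ and pays $\beta$ per unit change in the purchase rate. Lechowicz et al. obtained a competitive ratio $\alpha$ that is optimal when the horizon is unbounded. In their accounting, we give a deterministic algorithm that beats $\alpha$ at every finite horizon, for convex costs and arbitrary rate constraints. We also prove asymptotically matching lower bounds, which hold for randomized algorithms. For fixed $L,U,\beta$, the optimal ratio is $\alpha-c\ln\ln T/\ln T+O(1/\ln T)$ with an explicit $c>0$, and the selling variant behaves in the same way. More generally, one integral equation gives the optimal ratio for long horizons up to a factor $1+o(1)$, uniformly in $L,U,\beta$. For large switching costs, this improves on $\alpha$ by an unbounded factor.

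## 1 Introduction

Online conversion with switching costs (OCS), introduced by Lechowicz et al. [6], models a flexible load that must finish by a deadline and should not change its rate too often. The motivating example is an electric vehicle charged from a grid of varying carbon intensity. The problem adds a movement penalty to one-way trading [3, 11, 13], and it is the continuous counterpart of online pause and resume [10].

The main result of [6] states that a threshold algorithm, RORO, is $\alpha$-competitive for $0<2\beta<U-L$, and that no deterministic algorithm does better. Here $\alpha=\alpha(U,2\beta)$, where $\alpha(Q,b)$ denotes the root $a>1$ of

$$Q-b-Q/a=(Q-b-L)e^{-1/a}.\tag{1}$$

Later work extends the method to weighted $\ell_1$ spaces [7], general metrics [8] and demand management [9], and keeps $\alpha$ as the benchmark for OCS.

The lower bound in [6] lets the instance length tend to infinity, while applications usually come with a known deadline. Horizon-dependent ratios are known when there is no switching cost [3, 14]. With switching costs there is more to gain: RORO budgets $2\beta$ for every unit it buys, although a steady rate incurs almost no switching cost. We therefore ask:

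> *How much of the switching cost must an online player pay when the horizon is $T$?*

### 1.1 Contributions and Techniques

**Competitive results.** We give an algorithm, RAMP, and an asymptotically matching lower bound (Theorems 3.2 and 3.3). They have three consequences.

- They determine the optimal ratio for long horizons up to a factor $1+o(1)$, uniformly in $L$, $U$ and all $\beta>0$ (Theorem 3.4). This includes the range $2\beta\ge U-L$ excluded in [6].
- The improvement can be polynomial in $\theta=U/L$. For $\beta=U/4$ and $T=\lceil\theta^2\rceil$, the optimal ratio is asymptotic to $\frac12\sqrt{3\theta\ln\theta}$, whereas $\alpha>\theta/2$ (Corollary 3.5).
- For fixed parameters, the optimal ratio is below $\alpha$ at every horizon, and we find the leading term of the gap exactly (Theorems 3.6 and B.1).

The analysis in [6] does not charge for switching during the final compulsory trade. We use that convention for comparison and also treat the fully charged objective. The polynomial improvement holds in both.

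**Techniques.** RAMP starts at a tiny rate and multiplies it while prices stay low. Its shifted exponential response comes from randomized ski rental [5] and entropic regularization [1]. Driving such a response with a clipped running score is close to Kapralov and Panigrahy [4] and to Daniely and Mansour [2], whose interval regret bounds also contain a $\log T$ term. We split the rate into on/off layers, as in data-center provisioning [12].

The new ingredients are the sharp unit price of exponential ramping, an adversary that enforces this price, and a threshold rule that tracks how much the offline solution may already have bought cheaply.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

We treat the buying problem, OCS-min, here and the selling problem in Appendix B. At step $t$ the player sees a convex function $g_t$ with $g_t(0)=0$ and derivative in $[L,U]$, where $0<L<U$. It then chooses $y_t\in[0,d_t]$. The rate limits $d_t\le1$ are known and sum to at least $1$. With $y_0=y_{T+1}=0$, let

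$$\mathrm{cost}(y)=\sum_{t=1}^Tg_t(y_t)+\beta\sum_{t=1}^{T+1}|y_t-y_{t-1}|.$$

OPT is the minimum of this cost subject to $\sum_ty_t=1$.

**Accounting for the compulsory trade.** Both proofs in [6] bill the amount left for the compulsory trade at $U$ per unit, with no switching charge. We call this *standard accounting*: the player chooses $y$ with $\sum_ty_t\le1$ and pays

$$\mathrm{ALG}=\mathrm{cost}(y)+U\Big(1-\sum_ty_t\Big).$$

Under *full accounting*, the player must have $\sum_ty_t=1$. The distinction matters. If $d_t\equiv1$ and prices stay just above $U/\alpha$ until a final price $U$, then RORO's full cost is $U+2\beta$, while OPT is close to $U/\alpha$.

**Lemma 2.1.** *An online schedule $y$ with $r=1-\sum_ty_t\ge0$ can be completed online to a feasible schedule of cost at most $\mathrm{cost}(y)+(U+2\beta)r$. If $d_t\equiv d$, its cost is also at most $\mathrm{cost}(y)+Ur+2\beta d$.*

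**Competitive analysis.** We consider the infimum of achievable ratios $\sup\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ in three settings.

| Ratio | Accounting | Horizon | Rate limits |
|---|---|---|---|
| $R_T$ | standard | $T$, known | arbitrary |
| $R_T^{\rm full}$ | full | $T$, known | any constant $d$ |
| $R_T^{\rm sig}$ | full | at most $T$, signalled at the last step | $d_t\equiv1$ |

All our algorithms are deterministic. All our lower bounds allow randomization and use only linear costs with $d_t\equiv1$.

**Additional notation.** Put $B=2\beta$, $D=U-L$ and $\theta=U/L$. From now on we subtract $Lx$ from each $g_t(x)$, so marginal prices lie in $[0,D]$. The switching cost equals $B\sum_t(y_t-y_{t-1})^+$. For the shifted instance, write $\mathrm{opt}=\mathrm{OPT}-L$ and

$$\mathrm{alg}_P=\mathrm{cost}(y)+P\Big(1-\sum_ty_t\Big).$$

Under standard accounting, $\mathrm{ALG}=L+\mathrm{alg}_D$.

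### 2.2 Background: Threshold Curves

Threshold algorithms [3, 6, 13] buy just enough to remain competitive if prices never improve again. We use this principle in the following form.

A *price curve* is a function $\varphi(\psi)=\psi+H(\psi)$ on $[0,\infty)$, where $H\ge0$ is concave, nondecreasing and Lipschitz, and $H(0)<P$. It represents the unit cost, switching included, of buying at threshold $\psi$. For a slope $a>0$, define

$$a\Psi'=P-\varphi(\Psi),\quad\Psi(0)=0,\qquad \Phi(\rho)=\int_0^\rho\varphi\circ\Psi=P\rho-a\Psi(\rho).\tag{2}$$

We write

$$\psi_0=\Psi(1),\qquad v=\Phi(1)=P-a\psi_0,\qquad \bar d=\min\{1,\psi_0/B\}.$$

**Lemma 2.2.** *Let $\gamma\ge1$.*

1. *$\Psi$ is increasing and concave, and $\varphi(\psi_0)/2\le v\le\varphi(\psi_0)<P$.*
2. *$v$ is positive, continuous and nonincreasing in $a$.*
3. *If $\varphi(0)=0$, replacing $\varphi$ by a price curve $\tilde\varphi\le\gamma\varphi$ multiplies $v$ by at most $\gamma$.*
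4. *Replacing $P$ by $\gamma P$ multiplies $v$ by at most $\gamma$.*

A guarantee $\mathrm{alg}_D\le a\cdot\mathrm{opt}+v$ is $a$-competitiveness when $v=(a-1)L$. For a constant overhead $H\equiv b$, the value of $v$ is

$$v^b(a)=P-a(P-b)(1-e^{-1/a}),\tag{3}$$

and $v^b(a)=(a-1)L$ is equation (1) with $Q=L+P$. Thus $\alpha$ corresponds to the overhead $H\equiv B$. Our aim is to lower this overhead.

## 3 Competitive Algorithms

We describe the algorithm and state the results here. Full proofs are in Appendix A.

### 3.1 The exponential ramping (RAMP) framework

**Intuition and a motivating example.** Suppose the price stays at $\psi-\delta$. The offline player needs about $B/\delta$ such steps to bring its unit cost down to $\psi$. Let the online rate grow by a factor $e^{\delta/\kappa}$ per step, where $\kappa=B/\lambda$. It then grows by $e^\lambda$ in the available time, so it can start at order $e^{-\lambda}$. For $\lambda$ slightly above $\ln T$, even $T$ false starts are affordable.

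Only a fraction $1-e^{-\delta/\kappa}$ of each purchase is an increase in rate. The unit cost is therefore about $\psi-\delta+B(1-e^{-\delta/\kappa})$, and the adversary chooses the worst $\delta$.

**Definition 3.1 (Ramping price).** For $\lambda>0$, let $\kappa=B/\lambda$ and

$$h(\delta)=(B+\kappa)(1-e^{-\delta/\kappa})-\delta,\qquad H_\lambda(\psi)=\max_{0\le\delta\le\psi}h(\delta).$$

The function $h$ peaks at $\delta^*=\kappa\ln(1+\lambda)$, with value $B_\lambda=B\big(1-\frac{\ln(1+\lambda)}\lambda\big)$. The associated price curve is

$$\varphi_\lambda(\psi)=\psi+H_\lambda(\psi)=\int_0^\psi\max\{1,(1+\lambda)e^{-\lambda x/B}\}\,dx.\tag{4}$$

RAMP takes as input $P,a,\lambda>0$, a buffer $s\in[0,B)$, and a price curve with $H\ge H_\lambda$. Set

$$Z=B-s,\qquad\varepsilon=\frac1{e^{Z/\kappa}-1},\qquad f(z)=\varepsilon\big(e^{\min\{z,Z\}/\kappa}-1\big)\in[0,1].$$

We split the rate into *layers* $u\in[0,\bar d)$. If $u<d_t$, layer $u$ has price $c_t(u)=g_t'(u)$, the right derivative. Otherwise we put $c_t(u)=B+\psi_0$. Each layer holds a score $z\in[0,B]$ and is used to the extent $f(z)$.

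> **Algorithm 1 (RAMP).** Initialize $r_0=q_0=\rho_0=1$ and $z_0\equiv0$. When $g_t$ arrives:
>
> 1. For a trial threshold $\psi\in[0,\psi_0]$, define the new score and the overflow by
> $$z^\psi=\min\{B,(z_{t-1}+\psi-c_t)^+\},\qquad o^\psi=(z_{t-1}+\psi-c_t-B)^+.$$
> Let $Y(\psi)=\int_0^{\bar d}f(z^\psi(u))\,du$ and $X(\psi)=\int_0^{\bar d}o^\psi(u)\,du$.
> 2. If $Y(0)\ge r_{t-1}$, buy $y_t=r_{t-1}$ and stop.
> 3. Otherwise let $\rho_t$ be the largest $\rho\in(0,\rho_{t-1}]$ such that
> $$r_{t-1}-Y(\psi)=\rho\,\big(q_{t-1}-X(\psi)/\psi\big),\qquad\text{where }\psi=\Psi(\rho).$$
> 4. Set $\psi_t=\Psi(\rho_t)$ and buy $y_t=Y(\psi_t)$. Update $z_t=z^{\psi_t}$, $o_t=o^{\psi_t}$, $p_t=X(\psi_t)/\psi_t$, $r_t=r_{t-1}-y_t$ and $q_t=q_{t-1}-p_t$.

Here $r_t$ is the player's remaining demand, and $q_t$ plays the same role for the offline solution. The threshold depends on $\rho_t=r_t/q_t$, whereas RORO's depends on $r_t$ alone.

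Under rate constraints this distinction matters even for attaining $\alpha$. Take $L=1$, $U=200$ and $\beta\to0$, so that $\alpha\approx10.3$. Offer price $L$ with $d_1=1/2$. Then, without rate limits, offer RORO's new threshold (about $10.4$), followed by $U$. RORO pays about $100.5$ against an optimum of about $5.7$, a ratio of about $17.6$. For this reason our proofs do not rely on the guarantee in [6].

**Theorem 3.2.** *On every instance with at most $T$ steps, RAMP satisfies $y_t\le\min\{d_t,\bar d\}$, $\sum_ty_t\le1$, and*

$$\mathrm{alg}_P\le a\cdot\mathrm{opt}+v+E_1+E_2.$$

*Here $E_1=\varepsilon T\bar d\,H(\psi_0)$. If $\psi_0\le s$ then $E_2=0$, and otherwise $E_2=\int_0^1\big(H(\psi_0)-H(\Psi(\rho))\big)\,d\rho$.*

*Proof sketch.* A potential on each layer shows that purchases at step $t$ have amortized unit cost $\varphi(\psi_t)$, with a rebate for overflow. The scores also certify that $\mathrm{opt}\ge q_T\psi_T$. The invariant $r_t=q_t\rho_t$ connects the two estimates. See Appendix A.2.

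Conversely, the curve $\varphi_\lambda$ is essentially unavoidable once $T\bar d$ is somewhat larger than $e^\lambda$.

**Theorem 3.3.** *Consider either of two settings:*

- *(i) $P=D$, the horizon is $T$, and $\mathrm{alg}=\mathrm{alg}_D$;*
- *(ii) $P=D+B$, the horizon is at most $T$ and is signalled at the last step, and $\mathrm{alg}$ is the full shifted cost.*

*Let $a>0$, $\lambda\ge2$ and $\varphi=\varphi_\lambda$. Assume that $T\bar d\ge32\lambda^5e^\lambda$ and $\varphi(\psi_0)\le D$, the latter being automatic in (i). If $\mathbb E[\mathrm{alg}]\le a\cdot\mathrm{opt}+V$ on all linear instances with $d_t\equiv1$, then*

$$V\ge(1-5/\lambda)\,v-4(a+1)B/T.$$

*Proof sketch.* The adversary offers a run of low prices and interrupts it whenever the player ramps up too quickly. Either the player eventually buys almost nothing during a complete run, or its accumulated losses cancel the gain from one. Repeating this at decreasing price levels gives a discrete version of (2). See Appendix A.3.

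### 3.2 Solving OCS-min using the RAMP framework

Let $\alpha_\lambda$ be the unique $a>1$ for which $v=(a-1)L$ when $\varphi=\varphi_\lambda$ and $P=D$. Equivalently, $a=\alpha_\lambda$ solves

$$\int_0^{U/a-L}\frac{a\,d\psi}{U-L-\varphi_\lambda(\psi)}=1$$

with a positive denominator throughout. Our main theorem identifies this number as the optimal ratio when $\lambda$ is the logarithm of a rescaled horizon.

**Theorem 3.4.** *There are absolute constants $C$ and $\tau_0$ with the following property. Let $0<L<U$ and $\beta>0$, and suppose that*

$$\tau:=T\cdot\min\Big\{1,\frac{\sqrt{UL}-L}{2\beta}\Big\}\ge\tau_0.$$

*Then, with $\ell=\ln\tau$,*

$$1-\frac C{\sqrt\ell}-\frac{C\beta}{LT}\ \le\ \frac{R_T-1}{\alpha_\ell-1}\ \le\ 1+\frac C{\sqrt\ell}.$$

*The same holds for $R_T^{\rm full}$ after adding $C\theta^{-1/4}$ to the right-hand side. RAMP attains the upper bounds.*

**Corollary 3.5.** *Suppose that $\tau\to\infty$, $\beta/(LT)\to0$, $\ln\tau=o(\theta)$ and $\beta/\sqrt{UL\ln\tau}\to\infty$. Then*

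$$R_T\sim R_T^{\rm full}\sim\sqrt{\tfrac12\,\theta\ln\tau}.$$

In comparison, $\alpha>1+2\beta/L$ because $v^B>B$, so $\alpha/R_T\to\infty$ in this regime. RORO does incur a loss of this size. When every price is $L$, it buys at once and pays $L+2\beta$, while OPT pays $L+2\beta/T$.

For fixed parameters we have a finer result.

**Theorem 3.6.** *Fix $L$, $U$ and $0<2\beta<U-L$.*

1. *For every $T$ and every $\lambda>0$,*
$$R_T\le\alpha\Big(U,\ 2\beta\big(1-\tfrac{\ln(1+\lambda)}\lambda\big)\Big)+\frac{2\beta T}{L(e^\lambda-1)}.$$
*In particular, $R_T<\alpha$ for every $T$.*
2. *As $T\to\infty$,*
$$R_T=\alpha-\frac{2\beta\alpha^3(1-e^{-1/\alpha})}{U+2\beta\alpha}\cdot\frac{\ln\ln T}{\ln T}+O\Big(\frac1{\ln T}\Big).$$
3. *Let $\hat\alpha=\alpha(U+2\beta,2\beta)$, which exceeds $\alpha$. If $2\beta<(U-L)e^{-1/\hat\alpha}$, then $R_T^{\rm sig}$ has the expansion in part 2 with $(\alpha,U)$ replaced by $(\hat\alpha,U+2\beta)$.*

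For $L=1$, $U=100$, $\beta=20$ and $T=1000$, part 1 with $\lambda=12$ lowers the guarantee from about $41.7$ to about $33.7$. Part 2 recovers the lower bound of [6] in the limit and extends it to randomized algorithms. Part 3 gives the constant that replaces $\alpha$ when the deadline is only signalled and all switching is charged.

## 4 Conclusion

Over a finite horizon, the optimal ratio for OCS is governed by the ramping price $\varphi_\lambda$, with $\lambda$ logarithmic in the horizon. The ratio $\alpha$ is the limit $\lambda\to\infty$, and it is approached very slowly.

We have not determined the coefficient of $1/\ln T$ in Theorem 3.6, or the limit of $R_T^{\rm full}$ for fixed $L,U,\beta$. It would also be useful to combine exponential ramping with untrusted advice, and to extend it to the multidimensional models of [7, 8].

## Appendix A: Proofs

### A.1 Preliminary results

**Proof of Lemma 2.1.** Play $x_t=\max\{y_t,\ 1-\sum_{i<t}x_i-\sum_{i>t}d_i\}$. If the second term never exceeds the first, then $x=y$ and $r=0$.

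Otherwise, let $j$ be the first step at which it does. The demand left before step $j$ is at most $\sum_{i\ge j}d_i$, so $x_j\le d_j$. Afterwards $x_t=d_t$. Hence $x$ is feasible, $x\ge y$, and $\sum_t(x_t-y_t)=r$.

The extra purchases cost at most $Ur$. By the triangle inequality they add at most $2\beta r$ in switching cost. If $d_t\equiv d$, the increases of $x$ from step $j$ onward total at most $x_j+(d-x_j)=d$. ∎

**Proof of Lemma 2.2.**

1. The solution of (2) never reaches the equilibrium $\varphi=P$, so $\Psi'$ is positive and decreasing. Thus $\varphi\circ\Psi$ is nonnegative, increasing and concave, which gives the bounds on $v$.
2. If $\Psi_1$ is the solution for slope $1$, then $v=\int_0^1\varphi(\Psi_1(\rho/a))\,d\rho$.
3. Let $\hat\Psi$ be the solution for $\gamma\varphi$. By comparison of differential equations, $\hat\Psi\le\tilde\Psi$ and $\hat\Psi\le\Psi$. So $\tilde v\le P-a\hat\Psi(1)=\gamma\int_0^1\varphi\circ\hat\Psi\le\gamma v$.
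4. Concavity gives $a(\gamma\Psi)'\le\gamma P-\varphi(\gamma\Psi)$. The new solution is therefore at least $\gamma\Psi$, and the new value is at most $\gamma P-a\gamma\psi_0=\gamma v$. ∎

We record some properties of $\varphi_\lambda$. From (4) and $\varphi_\lambda(\psi)\ge\psi+h(\psi)$,

$$\tfrac12\min\{\lambda\psi,B\}\le\varphi_\lambda(\psi)\le(1+\lambda)\psi,\qquad \varphi_{\lambda'}\le\tfrac{1+\lambda'}{1+\lambda}\,\varphi_\lambda\quad(\lambda'\ge\lambda).\tag{5}$$

Since $H_\lambda'(x)\le\lambda e^{-x/\kappa}$, we have $\int_0^\infty(B_\lambda-H_\lambda)=\int_0^\infty xH_\lambda'(x)\,dx\le B\kappa$. Concavity gives $\Psi(\rho)\ge\rho\psi_0$, so

$$\int_0^1\big(B_\lambda-H_\lambda(\Psi(\rho))\big)\,d\rho\le B\kappa/\psi_0.\tag{6}$$

### A.2 Competitive results for RAMP

We prove Theorem 3.2 through four lemmas. Since $E_1$ increases with $T$, we may assume that the instance has exactly $T$ steps. Call a step *regular* if lines 3 and 4 are executed.

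**Lemma A.1.** *RAMP is well defined and respects the rate and budget constraints. After each regular step, $r_t=q_t\rho_t$ and $0<q_t\le1$.*

*Proof.* Overflow is at most $\psi$ and occurs only when $f(z^\psi)=1$. Hence $X(\psi)/\psi\le Y(\psi)\le1$. Layers $u\ge d_t$ have score zero, so $Y(\psi)\le\min\{d_t,\bar d\}$.

In line 3, the left side minus the right side is continuous in $\rho>0$. As $\rho\downarrow0$, it tends to $r_{t-1}-Y(0)>0$. At $\rho=\rho_{t-1}$, it equals $-Y+\rho X/\psi\le0$ by induction. So a largest root exists, and $r_t=q_t\rho_t$.

If nothing has been bought yet, then $q_t=1$. Otherwise consider

$$q_t(1-\rho_t)=q_t-r_t=\sum_{i\le t}(y_i-p_i).$$

Every term is nonnegative. At the first step $i$ with $y_i>0$, almost all previous scores are zero. Thus $o_i\le(\psi_i-B)^+<\psi_i$ almost everywhere, and $p_i<y_i$. The sum is therefore positive, which gives $q_t>0$ and $r_t>0$. ∎

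Let $F(z)=\int_0^zf$. Put $\chi(\psi)=\varphi(\psi)$ if $\psi_0\le s$, and $\chi(\psi)=\psi$ otherwise.

**Lemma A.2.** *Suppose a layer with price $c$ moves from score $z$ to score $z'$, with overflow $o$, at threshold $\psi\in(0,\psi_0]$. Then*

$$cf(z')+B\big(f(z')-f(z)\big)^++F(z')-F(z)\le\varphi(\psi)f(z')-\chi(\psi)\frac o\psi+\varepsilon H(\psi).$$

*Proof.* If $z'=0$, then $o=0$ and the left side is nonpositive. Otherwise $c=\psi-o-(z'-z)$ and $of(z')=o$. The left side then equals $\psi f(z')-o+J$, where

$$J=B\big(f(z')-f(z)\big)^+-\int_z^{z'}\big(f(z')-f(\zeta)\big)\,d\zeta.$$

The integral is nonnegative for either order of $z$ and $z'$. So $J\le0$ if $f(z')\le f(z)$.

If $f(z')>f(z)$, put $\hat z=\min\{z',Z\}$ and $\delta=\hat z-z\in(0,\psi]$. For $\zeta\in[z,\hat z]$,

$$f(z')-f(\zeta)=(f(z')+\varepsilon)\big(1-e^{-(\hat z-\zeta)/\kappa}\big),$$

and this difference vanishes on $[\hat z,z']$. Hence $J=(f(z')+\varepsilon)h(\delta)$.

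In both cases $J\le(f(z')+\varepsilon)H(\psi)$. This proves the claim when $\chi(\psi)=\psi$ or $o=0$.

Finally, suppose $\psi_0\le s$ and $o>0$. Then $z>B-\psi\ge Z$, so $f(z)=f(z')=1$ and $J=0$. The left side is $(1-o/\psi)\psi\le(1-o/\psi)\varphi(\psi)$, as required. ∎

Define

$$K_t=\sum_{i\le t}\big[g_i(y_i)+B(y_i-y_{i-1})^+\big]+\int_0^{\bar d}F(z_t(u))\,du.$$

**Lemma A.3.** *After each regular step, $K_t+q_t\Phi(\rho_t)\le v+E_1+E_2$.*

*Proof.* Marginal prices are nondecreasing on $[0,d_t)$ and $0\le f\le1$, so $g_t(y_t)\le\int c_tf(z_t)\,du$. Also $(y_t-y_{t-1})^+\le\int(f(z_t)-f(z_{t-1}))^+du$. Integrating Lemma A.2 gives

$$K_t-K_{t-1}\le\varphi(\psi_t)y_t-\chi(\psi_t)p_t+\varepsilon\bar dH(\psi_0).\tag{7}$$

By Lemma A.1, $y_t=q_{t-1}(\rho_{t-1}-\rho_t)+p_t\rho_t$. Since $\Phi$ is convex with $\Phi'(\rho_t)=\varphi(\psi_t)$,

$$\begin{aligned}q_{t-1}\Phi(\rho_{t-1})-q_t\Phi(\rho_t)&\ge q_{t-1}\varphi(\psi_t)(\rho_{t-1}-\rho_t)+p_t\Phi(\rho_t)\\&=\varphi(\psi_t)y_t-p_t\Delta_t,\end{aligned}\tag{8}$$

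where $\Delta_t=\int_0^{\rho_t}\big(\varphi(\psi_t)-\varphi(\Psi(\rho))\big)d\rho$.

Clearly $\Delta_t\le\varphi(\psi_t)$. If $\psi_0>s$, splitting $\varphi$ into its two summands gives $\Delta_t\le\psi_t+E_2$. In either case $\Delta_t\le\chi(\psi_t)+E_2$.

By (7) and (8), the quantity $K_t+q_t\Phi(\rho_t)$ rises by at most $\varepsilon\bar dH(\psi_0)+p_tE_2$ at step $t$. It starts at $v$, and $\sum_{i\le t}p_i=1-q_t\le1$. ∎

**Lemma A.4.** *If every step is regular, then $\mathrm{opt}\ge q_T\psi_T$.*

*Proof.* Let $x$ be feasible. If $\max_tx_t>\bar d$, then $\bar d=\psi_0/B$, and the switching cost alone exceeds $\psi_0\ge q_T\psi_T$.

Otherwise, for each layer $u$, split $\{t:x_t>u\}$ into maximal intervals $I$. On these intervals $u<d_t$, so $c_t(u)$ is the true marginal price. Since $\sum_tx_t=1$,

$$\psi_T-\mathrm{cost}(x)=\int_0^{\bar d}\sum_I\Big[\sum_{t\in I}(\psi_T-c_t(u))-B\Big]du.$$

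The weights $\gamma_t=\psi_T/\psi_t$ are nondecreasing and lie in $(0,1]$. As $c_t\ge0$,

$$\psi_T-c_t\le\gamma_t(\psi_t-c_t)\le\gamma_t(z_t-z_{t-1})+\gamma_to_t.$$

If $I$ ends at step $j$, summation by parts gives $\sum_{t\in I}\gamma_t(z_t-z_{t-1})\le\gamma_jz_j\le B$. Therefore

$$\psi_T-\mathrm{cost}(x)\le\sum_t\gamma_t\int_0^{\bar d}o_t\,du=\psi_T\sum_tp_t=\psi_T(1-q_T).\qquad∎$$

**Proof of Theorem 3.2.** If every step is regular, Lemma A.3 and (2) give

$$\mathrm{alg}_P\le K_T+Pq_T\rho_T\le v+E_1+E_2+a\,q_T\psi_T.$$

Lemma A.4 completes this case.

Suppose instead that RAMP stops at step $t$. Then $t\ge2$, since $Y(0)=0$ at the first step. At threshold $0$ no score increases, so $y_t\le Y(0)\le y_{t-1}$ and the rate does not rise. A layer that moves from $z$ to $z'$ at this threshold satisfies $cf(z')=(z-z')f(z')\le F(z)$. Hence

$$g_t(y_t)\le g_t(Y(0))\le\int_0^{\bar d}F(z_{t-1})\,du.$$

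It follows that $\mathrm{alg}_P\le K_{t-1}\le v+E_1+E_2$, which suffices because $\mathrm{opt}\ge0$. ∎

### A.3 Lower bound for OCS-min

**Proof of Theorem 3.3.** The expected decisions of a randomized algorithm form a deterministic online algorithm. By convexity, its cost is at most the expected cost on every instance. We may therefore assume that the algorithm is deterministic.

Let $N=\lceil\lambda\rceil$. For $i=1,\dots,N$, put

$$\xi_i=\Psi(1-i/N),\qquad\pi_i=\frac\lambda{1+\lambda}\varphi(\xi_i).$$

We build a sequence of prices $c_t$ in $N$ phases. The *surplus* of a set of steps in phase $i$ is the sum over those steps of $(\pi_i-c_t)y_t-B(y_t-y_{t-1})^+$.

**Construction.** For a phase $i<N$, define

$$\delta=\min\{\xi_i,\delta^*\},\qquad c=\xi_i-\delta,\qquad\sigma=B(1-e^{-\delta/\kappa}),$$

$$k=\lceil B/\delta\rceil,\qquad m=\lceil(1+\lambda)B/D\rceil,\qquad n=\lceil\lambda^2(1+\lambda)e^\lambda\rceil.$$

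Then $c\in[0,D]$ and $\varphi(\xi_i)=c+(1+1/\lambda)\sigma$. It follows that

$$\pi_i-c\le\sigma\le2v,\qquad D-\pi_i\ge D/(1+\lambda).\tag{9}$$

A *trial* consists of $m$ steps at price $D$, followed by up to $k$ cheap steps at price $c$. Let $W_j$ be the amount bought in its first $j$ cheap steps, with $W_0=0$. Each of the first $n$ trials is aborted as soon as

$$\sigma W_j-B(W_j-W_{j-1})<-\sigma/n$$

for some $j\le k$. Trial $n+1$, if reached, is never aborted. We run trials until one is not aborted.

Phase $N$ has $\lceil T/4\rceil$ steps at price $0$ in place of trials. Every phase ends with a *tail* of steps at price $D$, up to and including the first one with $y_t\le4/T$.

**Length.** For $i<N$ we have $\xi_i\ge\psi_0/N$. Also $\delta^*\ge\kappa$ and $\psi_0\le D$. Hence $k,m\le2\lambda/\bar d$. Since $n+1\le2\lambda^3e^\lambda$ and $N-1\le\lambda$, all trials together take at most $8\lambda^5e^\lambda/\bar d\le T/4$ steps.

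The tails take at most $T/4+N$ steps, because at most one unit is bought. The whole sequence thus has at most $3T/4+N+1\le T-1$ steps.

**Each phase has small surplus.** Consider a trial, and let $\mu$ be the smallest purchase among its first $m$ steps. By (9), the purchases in those steps contribute at most $-B\mu$ to the surplus. Up to cheap step $j$, the rate increases within the trial total at least $W_j-W_{j-1}-\mu$. So the trial's surplus at that point is at most

$$\sigma W_j-B(W_j-W_{j-1}).$$

An aborted trial therefore has surplus below $-\sigma/n$, and any trial has surplus at most $\sigma$. If $n$ trials are aborted, the total surplus of all trials in the phase is nonpositive.

Otherwise, one of the first $n$ trials passes all $k$ tests. Rearranging the tests gives

$$(B-\sigma)(W_j+1/n)\le B(W_{j-1}+1/n),\qquad j=1,\dots,k.$$

Since $k\delta\le B+\delta^*$,

$$W_k\le e^{k\delta/\kappa}/n\le(1+\lambda)e^\lambda/n\le\lambda^{-2}.$$

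This trial has surplus at most $2v/\lambda^2$.

Tails have nonpositive surplus. So does phase $N$, where $\pi_N=0$. Let $w_j$ be the amount bought in phase $j$. We conclude that the cost of the first $i$ phases is at least $\sum_{j\le i}\pi_jw_j-2v/\lambda$.

**Choosing where to stop.** Let $\mathcal I_i$ consist of the first $i$ phases followed by price $D$. In setting (i) this price lasts until step $T$, and in setting (ii) it lasts for one final step.

A remainder $r$ then costs at least $Pr$ in (i). In (ii) it costs at least $Dr+B(r-4/T)=Pr-4B/T$. Buying uniformly over the last cheap run shows that $\mathrm{opt}(\mathcal I_i)\le\xi_i+4B/T$. Hence, for every $i$,

$$V\ge P-\sum_{j\le i}(P-\pi_j)w_j-a\xi_i-\frac{2v}\lambda-\frac{4(a+1)B}T.\tag{10}$$

Put $M_i=\sum_{j\le i}(P-\pi_j)(w_j-1/N)$. Summation by parts gives

$$0\ge\sum_{j\le N}\Big(w_j-\frac1N\Big)=\frac{M_N}{P-\pi_N}+\sum_{i<N}M_i\Big(\frac1{P-\pi_i}-\frac1{P-\pi_{i+1}}\Big).$$

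All coefficients are positive, so $M_i\le0$ for some $i$. For this $i$, equation (2) shows that the first three terms on the right of (10) total at least

$$\Phi(1-i/N)+\frac1N\sum_{j\le i}\pi_j.$$

Since $\varphi\circ\Psi$ is increasing,

$$\frac1N\sum_{j\le i}\varphi(\xi_j)\ge v-\Phi(1-i/N)-\frac{\varphi(\psi_0)}N.$$

Using $\varphi(\psi_0)\le2v$, those three terms total at least $\frac\lambda{1+\lambda}(1-2/\lambda)v\ge(1-3/\lambda)v$. Substituting into (10) proves the theorem. ∎

### A.4 The uniform characterization

**Proof of Theorem 3.4.** Fix $a=\alpha_\ell$ and $P=D$. Write $v_\lambda$, $\psi_{0,\lambda}$ and $\bar d_\lambda$ for the quantities of Section 2.2 with curve $\varphi_\lambda$. All implied constants in this proof are absolute.

**The effective horizon.** Let $G=\sqrt{UL}-L$. We have $L+v_\ell=aL$ and $L+\psi_{0,\ell}=U/a$, so

$$(L+v_\ell)(L+\psi_{0,\ell})=UL.\tag{11}$$

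Thus $G$ lies between $v_\ell$ and $\psi_{0,\ell}$. Lemma 2.2 and (5) give $\psi_{0,\lambda}/2\le v_\lambda\le(1+\lambda)\psi_{0,\lambda}$. Combining these facts with $a\psi_{0,\lambda}=D-v_\lambda$ yields

$$\frac{\psi_{0,\ell}}2\le G\le\min\{2v_\ell,(1+\ell)\psi_{0,\ell}\},\qquad\frac D{a(2+\lambda)}\le\psi_{0,\lambda}\le\frac Da.$$

Consequently, for $\lambda\le2\ell$,

$$\frac\tau{2(1+\ell)^2}\le T\bar d_\lambda\le T\min\Big\{1,\frac D{aB}\Big\}\le2(2+\ell)\tau.\tag{12}$$

**Upper bound.** Run RAMP with $\lambda=\ell+2\sqrt\ell$, curve $\varphi_\lambda$ and $s=B/\sqrt\lambda$. Then $Z/\kappa=\lambda-\sqrt\lambda\ge\ell+\sqrt\ell-1$. By (12) and $H_\lambda(\psi_{0,\lambda})\le2v_\lambda$, we get $E_1=O(\ell e^{-\sqrt\ell})\,v_\lambda$.

If $\psi_{0,\lambda}\le s$, then $E_2=0$. Otherwise (6) gives $E_2\le B/\sqrt\lambda$, while $v_\lambda\ge B/4$ by (5). In both cases $E_2\le4v_\lambda/\sqrt\lambda$.

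By (5) and Lemma 2.2(3), $v_\lambda\le\frac{1+\lambda}{1+\ell}v_\ell$. Theorem 3.2 now gives

$$\mathrm{alg}_D\le a\cdot\mathrm{opt}+(1+\eta)(a-1)L,\qquad 0\le\eta=O(\ell^{-1/2}).$$

Hence $\mathrm{ALG}\le a\,\mathrm{OPT}+\eta(a-1)L\le\big(a+\eta(a-1)\big)\mathrm{OPT}$.

**Lower bound.** Take $\lambda=\ell-\sqrt\ell$. By (12), Theorem 3.3(i) applies when $\tau_0$ is large enough. An $R$-competitive algorithm with $R\le a$ satisfies $\mathbb E[\mathrm{alg}_D]\le a\cdot\mathrm{opt}+(R-1)L$. Therefore

$$(R-1)L\ge\Big(1-\frac5\lambda\Big)\frac{1+\lambda}{1+\ell}\,v_\ell-\frac{4(a+1)B}T.$$

Now $(a-1)B/T=v_\ell B/(LT)$ and $B/T\le G/\tau\le2v_\ell/\tau$. Dividing by $v_\ell=(a-1)L$ gives the claim. It also holds for $R_T^{\rm full}$, since a schedule with total $1$ has the same cost under both accountings.

**Upper bound under full accounting.** Use $\lambda$ and $s$ as in the first upper bound, and distinguish two cases.

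If $B\le D/\sqrt a$, run RAMP with $P=D+B$ and apply the first bound of Lemma 2.1. By Lemma 2.2(4), $v$ grows by a factor of at most $1+a^{-1/2}$. Since $\psi_0\le2D/a$, the upper estimate in (12) at most doubles. The errors $E_1$ and $E_2$ are then bounded as before.

If $B>D/\sqrt a$, keep $P=D$ and apply the second bound of Lemma 2.1 with rate limit $\min\{d,\bar d_\lambda\}$. RAMP obeys this limit, and the limit is feasible by (12). The added cost is at most $B\bar d_\lambda\le\psi_{0,\lambda}$. By (5),

$$\frac{\psi_{0,\lambda}}{v_\lambda}\le4\max\Big\{\frac1\lambda,\frac{\psi_{0,\lambda}}B\Big\}\le4\max\Big\{\frac1\lambda,\frac1{\sqrt a}\Big\}.$$

Finally, $U/a=L+\psi_{0,\ell}\le L+2v_\ell\le2aL$, so $a^{-1/2}=O(\theta^{-1/4})$. ∎

**Proof of Corollary 3.5.** The hypotheses imply $\theta\to\infty$. By Theorem 3.4, it suffices to estimate $a=\alpha_\ell$. Write $\psi_0=\psi_{0,\ell}$. Equations (11) and (5) give

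$$UL\ge\tfrac14\psi_0\min\{\ell\psi_0,B\}.$$

The case $\ell\psi_0\ge B$ would imply $B^2\le4UL\ell$, which is eventually false. So $\ell\psi_0\le2\sqrt{UL\ell}$, and this is both $o(B)$ and $o(U)$.

By (4), $\varphi_\ell(\psi)\sim\ell\psi$ uniformly on $(0,\psi_0]$. By (2), $\Psi(\rho)\sim\rho U/a$ uniformly on $(0,1]$. Hence $(a-1)L=v_\ell\sim\ell U/(2a)$, which gives $a\sim\sqrt{\theta\ell/2}$. ∎

### A.5 Fixed parameters

Let $b_T=B(1-\ln\ln T/\ln T)$.

**Lemma A.5.** *Fix $0<B<D$, and let the slope $a=a_T$ tend to some $a_\infty>0$. Consider setting (i) of Theorem 3.3, or setting (ii) with $B<De^{-1/a_\infty}$. The infimum of those $V$ for which some algorithm guarantees $\mathbb E[\mathrm{alg}]\le a\cdot\mathrm{opt}+V$ is $v^{b_T}(a)+O(1/\ln T)$.*

*Proof.* Every $\lambda=\ln T+O(\ln\ln T)$ satisfies $B_\lambda=b_T+O(1/\ln T)$.

For the upper bound, use $H\equiv B_\lambda$ and $s=0$. Then $E_2=0$, and Theorem 3.2 gives

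$$\mathrm{alg}_P\le a\cdot\mathrm{opt}+v^{B_\lambda}(a)+\frac{BT}{e^\lambda-1}.\tag{13}$$

Take $\lambda=\ln T+\ln\ln T$. In setting (ii), complete the schedule by Lemma 2.1, which changes only the last step.

For the lower bound, take $\lambda=\ln T-6\ln\ln T$ and the curve $\varphi_\lambda$. Equation (2) reads

$$a\Psi'=P-B_\lambda-\Psi+\big(B_\lambda-H_\lambda(\Psi)\big).$$

Variation of constants and (6) give

$$0\le\psi_0-(P-B_\lambda)(1-e^{-1/a})\le\frac{B\kappa}{a\psi_0}.$$

The first inequality bounds $\psi_0$, and hence $\bar d$, away from zero. The second then yields $v=v^{B_\lambda}(a)+O(1/\lambda)$.

For large $T$ we have $T\bar d\ge32\lambda^5e^\lambda$. In setting (ii) we also have

$$\varphi_\lambda(\psi_0)\le\psi_0+B\to D(1-e^{-1/a_\infty})+B<D.$$

Theorem 3.3 therefore applies and gives the claim. ∎

**Proof of Theorem 3.6.** Differentiating (1) at $a=\alpha(Q,b)$ gives

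$$\frac{\partial\alpha}{\partial b}=\frac{a^3(1-e^{-1/a})}{Q+ab}>0.\tag{14}$$

Also $\alpha(Q,b)$ is strictly increasing in $Q$, because (3) is strictly increasing in $P$.

For part 1, use (13) with $P=D$ and $a=\alpha(U,B_\lambda)$, together with $\mathrm{OPT}\ge L$. For fixed $T$ and $\lambda\to\infty$, the first term of the bound is $\alpha-\Theta(\ln\lambda/\lambda)$ by (14). The second term is exponentially small, so $R_T<\alpha$.

For parts 2 and 3, take $Q=U$ and $Q=U+2\beta$, respectively. Let $a=\alpha(Q,b_T)$, so that $v^{b_T}(a)=(a-1)L$. Lemma A.5 gives an algorithm with $\mathrm{ALG}\le a\,\mathrm{OPT}+O(1/\ln T)$.

Conversely, an $R$-competitive algorithm with $R\le a$ achieves $V=(R-1)L$. Lemma A.5 then forces $R\ge a-O(1/\ln T)$. The optimal ratio is thus $\alpha(Q,b_T)+O(1/\ln T)$. A Taylor expansion at $b=B$, using (14), completes the proof. ∎

## Appendix B: Formulation and Results for OCS-max

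In OCS-max, the functions $g_t$ are concave revenues with $g_t(0)=0$ and derivative in $[L,U]$, and the switching cost is subtracted. Under standard accounting, any remainder is sold at $L$ per unit. Assume $0<2\beta<\min\{L,U-L\}$.

Let $\omega(b)$ be the root $\omega>1$ of

$$\omega L-L-b=(U-L-b)e^{-\omega}.$$

The ratio obtained in [6] is $\omega=\omega(2\beta)$.

**Theorem B.1.** *Under standard accounting, the optimal ratio for OCS-max with horizon $T$ is strictly below $\omega$ for every $T$. For both deterministic and randomized algorithms, as $T\to\infty$ it equals*

$$\omega-\frac{2\beta(1-e^{-\omega})}{\omega L-2\beta}\cdot\frac{\ln\ln T}{\ln T}+O\Big(\frac1{\ln T}\Big).$$

*Proof.* The costs $Ux-g_t(x)$ are convex with derivative in $[0,D]$. In terms of these costs, the online profit is $U-\mathrm{alg}_D$ and the offline profit is $U-\mathrm{opt}\ge L-B>0$. For $a=1/\omega(b)$, equation (3) gives $v^b(a)=(1-a)U$. Implicit differentiation gives

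$$\omega'(b)=\frac{1-e^{-\omega(b)}}{\omega(b)L-b}>0.$$

By (13) with $a=1/\omega(B_\lambda)$, RAMP earns at least the fraction

$$\frac1{\omega(B_\lambda)}-\frac{BT}{(L-B)(e^\lambda-1)}$$

of the offline profit. For fixed $T$ and large $\lambda$, this exceeds $1/\omega$. For $\lambda=\ln T+\ln\ln T$, it equals $1/\omega(b_T)+O(1/\ln T)$.

Conversely, let $a=1/\omega(b_T)$, and suppose that an algorithm always earns, in expectation, at least a fraction $a'\ge a$ of the offline profit. Then

$$\mathbb E[\mathrm{alg}_D]\le a\cdot\mathrm{opt}+(1-a)U-(a'-a)(L-B).$$

Lemma A.5 forces $a'-a=O(1/\ln T)$. The optimal ratio is therefore $\omega(b_T)+O(1/\ln T)$, and a Taylor expansion at $b=B$ gives the stated formula. ∎
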